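\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vs}{V^{\mathrm{st}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}

\begin{document}
\title{Limits of Static Content Placement for Caching and Recommendation with Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
When demand does not change over time, it is customary to select the cached contents once. This is optimal with content recommendation alone, and nearly optimal for equal-size contents with age of information (AoI) alone. We show that it fails in the joint model of Ahani and Yuan. We then determine, up to constant factors, how much their dynamic scheduling, or any improvement of it, can gain over a static placement that is only refreshed. We assume time-invariant data, an unbounded horizon, and that fresher or additional copies never harm a request. Schedules are compared by their saving in service cost, with updates accounted for by the backhaul capacity. Let the static placement have $\sigma\ge1$ times the storage and $\beta\ge1$ times the backhaul. First, for $\sigma=1$, the worst-case fraction of the saving that it loses is $\Theta(e^{-\beta})$. Second, for $\beta\ge2$, the least extra storage that always removes the loss is a fraction $\Theta(e^{-\beta})$ of the cache. Third, for each fixed $\beta<2$, no storage factor is enough, and the worst-case loss is $\Theta(1/\sigma)$. Fourth, for unit sizes, a backhaul capacity divisible by $1,\dots,K$, and a cache $K$ times as large, the worst-case backhaul factor needed for no loss at $\sigma=1$ is exactly the harmonic number $H_K$. Finally, three contents suffice for a loss of $1/6$ at equal resources.
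\end{abstract}
\begin{IEEEkeywords}
Age of information, caching, content recommendation, lower bounds, scheduling
\end{IEEEkeywords}}
\maketitle

\section{Introduction}
An edge cache can answer a request for an absent content by offering a related one that it holds~\cite{sermpezis}. Whether the offer is accepted depends on how similar the two contents are, and on how old the stored copy is. The latter is measured by age of information (AoI)~\cite{kaul}. Ahani and Yuan~\cite{copra} combined the two effects in the cache optimization problem with recommendation and AoI (COPRA). They proved NP-hardness and designed a Lagrangian decomposition algorithm, which came within about $8\%$ of the optimum in most of their experiments.

That algorithm selects the cached contents anew in every time slot. This is clearly useful if popularity varies. If it does not, one would hope for a much simpler solution, namely to select the contents once and schedule only their refreshing. Without AoI this is optimal, since the cache can stay in its best state forever. Without recommendation it is nearly optimal for equal sizes, as we verify in Theorem~\ref{th:norec}.

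In this study, we show that the simplification is not available for COPRA, and we quantify its price. A dynamic schedule can pass a request from one substitute to the next, using each while it is fresh. Every state that it visits may be excellent, although none of them can be maintained with the same backhaul.

We consider time-invariant instances in which fresher or additional copies never harm a request. A dynamic schedule has cache capacity $S$ and backhaul capacity $L$. A static one has $\sigma S$ and $\beta L$, where $\sigma,\beta\ge1$. Its \emph{loss} is the fraction of the optimal dynamic long-run saving in service cost that it fails to obtain. The saving does not include the cost of updates. Our contributions are as follows.
\begin{itemize}
\item We prove that the worst-case loss for $\sigma=1$ is $\Theta(e^{-\beta})$. For $\beta\ge2$, the least extra storage that always removes the loss is $\Theta(e^{-\beta})S$.
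\item We prove that $\beta=2$ is a sharp threshold. At $\beta=2$, storage $3S$ gives no loss, and $2S$ is enough for unit sizes. For each fixed $\beta<2$, the worst-case loss is $\Theta(1/\sigma)$, and hence positive for every $\sigma$.
\item For unit sizes, $S=KL$, and $L$ divisible by $1,\dots,K$, we prove that the least backhaul that always gives no loss with storage $S$ is exactly $H_KL$, where $H_K=\sum_{k=1}^K1/k$.
\item For unit sizes and $\sigma=\beta=1$, we show that the worst-case loss is between $1/6$ and $1/2$. The exact constant remains open.
\end{itemize}
The lower bounds need only unit sizes and one recommendation per request, and they hold for arbitrarily large $L$. They apply to all static schedules, however these are computed. The upper bounds come from an explicit conversion of a dynamic schedule into a static one. They therefore limit what any algorithm for COPRA can gain on such instances by replacing contents.

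\section{Related Work}
We review first the results on static placement, next those on freshness, and last the broadcasting techniques that we use.

For independent and identically distributed requests, the principle of retaining the most popular contents goes back to~\cite{aho}. In~\cite{jelenkovic}, it is shown to remain asymptotically optimal for a class of correlated requests. The studies of soft cache hits in~\cite{sermpezis,costantini} optimize a single placement. For similarity caching with independent requests, this restriction is justified in~\cite[Sec.~V]{neglia}: no online policy has a lower long-run cost than the best single cache state. Stored copies do not age in these works.

In~\cite{yates}, the refreshing of a given set of contents is optimized under an update budget. Push-based and pull-based refreshing are compared in~\cite{abolhassani}. In~\cite{acop}, selection and refreshing are scheduled together under cache and backhaul capacities, and cyclic schedules are also considered. In these works one content cannot replace another.

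Harmonic sums are well known in periodic broadcasting, where the $k$-th segment of a video is sent at rate $1/k$. This scheme is due to~\cite{juhn}, and its bandwidth optimality is studied in~\cite{engebretsen}. The version with indivisible pages is harmonic windows scheduling~\cite{barnoy}. Our Lemma~\ref{le:plan} is taken from this line of work. It uses the splitting of~\cite{juhn} and the subchannel construction of~\cite{paris}, and we prove it only to have explicit constants.

Our model is that of~\cite{copra}, and the closest earlier result is the optimality of a static state in~\cite{neglia}. We know of no earlier bound on the price of static placement when contents both age and substitute for each other. The lower bounds for broadcasting do not give one, because they prescribe the pages and their deadlines. A static cache chooses its contents, and it may serve the same request by different contents in different slots.

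\section{System Scenario and Problem Formulation}
\subsection{System Scenario}
We use the notation of~\cite{copra}, with no time index on the data. Content $i$ in a finite set $\mathcal I$ has size $s_i$, receives $h_i$ requests per slot, and is obsolete once its AoI exceeds a finite limit $A_i$. A copy has AoI zero in the slot of its download, and it ages by one per slot. A related content $j$ with AoI $a$ is accepted in place of $i$ with probability $p_{ija}$. At most $N$ contents are recommended per request. When we speak of unit sizes, the capacities $S$ and $L$ are positive integers.

A \emph{state} $X$ is a set of pairs $(j,a)$, giving the stored contents and their AoI. We say that $X$ \emph{dominates} $Y$ if every content of $Y$ is in $X$ with the same or a smaller AoI.

\subsection{Cost Model}
Delivering a unit of data costs $c_b$ from the cache and $c_s>c_b$ from the server. Serving $i$ by its own copy with AoI $a$ costs $c_bs_if_{ia}$, where $f_{ia}$ is nondecreasing in $a$. Recommending a set $\mathcal C$ of stored, non-obsolete copies has expected cost
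\begin{equation}\label{eq:list}
s_i\Big(c_b+(c_s-c_b)\prod_{(j,a)\in\mathcal C}(1-p_{ija})\Big).
\end{equation}
The empty set is allowed and costs $c_ss_i$. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] The probability $p_{ija}$ is nonincreasing in $a$.
\item[(A2)] Each request is served by its cheapest available option. In particular, a stored copy may be ignored.
\end{itemize}
In~\cite{copra}, a stored non-obsolete content always serves its own requests. This agrees with (A2) if $f_{ia}=1$ for all $i$ and $a$, which holds in all our lower bounds.

Let $W=\sum_ih_is_i$. Define the \emph{saving} $V(X)\ge0$ by writing the service cost of a slot in state $X$ as
\begin{equation}\label{eq:cost}
c_sW-(c_s-c_b)W\,V(X).
\end{equation}
For unit sizes and $f\equiv1$, $V(X)$ is the hit ratio. The objective of COPRA adds to~\eqref{eq:cost} an update cost of $c_s-c_b$ per unit downloaded to the cache. For fixed capacities, this term is bounded independently of the numbers of requests.

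\begin{lemma}\label{le:basic}
The saving has the following properties.
\begin{enumerate}
\item If $X$ dominates $Y$, then $V(X)\ge V(Y)$.
\item If $X\subseteq Y_1\cup\dots\cup Y_k$, then $V(X)\le\sum_lV(Y_l)$.
\item If a random subset $Y\subseteq X$ contains each pair of $X$ with probability at least $1-\delta$, then $\mathbb E\,V(Y)\ge(1-\delta)V(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to consider one request and its best option in $X$, or in $Y$ for the first claim. The first claim follows from (A1), (A2), and the monotonicity of $f$. The other two are immediate if the option is the content's own copy.

For a recommendation set, let each member be accepted independently with its probability. By~\eqref{eq:list}, the saving is proportional to the probability that some member is accepted. The union bound gives the second claim. For the third, condition on the acceptances. If there is an accepted member, the first one is in $Y$ with probability at least $1-\delta$.
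\end{proof}

\subsection{Problem Formulation}
An \emph{$(S,L)$-schedule} is an infinite sequence of states $X_1,X_2,\dots$, produced from an empty cache by downloads and deletions. In each slot it stores a volume of at most $S$ and downloads a volume of at most $L$. Its value is $\limsup_{T\to\infty}T^{-1}\sum_{t\le T}V(X_t)$. Denote by $V^*$ the supremum of these values.

An $(S',L')$-schedule is \emph{static} if all its downloads belong to one set $\mathcal F$ of total size at most $S'$, called the \emph{placement}. Its refreshing and its recommendations may vary arbitrarily over time. Denote by $\Vs(S',L')$ the supremum of the values of such schedules. We study the worst-case loss
\begin{equation}
\Lambda(\sigma,\beta)=\sup\,\max\Big\{0,\,1-\frac{\Vs(\sigma S,\beta L)}{V^*}\Big\},
\end{equation}
where the supremum is over all instances with $V^*>0$. Denote by $\Lambda_1\le\Lambda$ the same quantity for unit sizes.

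\section{Lower Bound Analysis}
In this section, we start with a small example and extend it to a family of instances on a ring. We then derive three lower bounds from this family, and show that recommendation is essential to them.

For a given schedule, long-run averages are taken along a sequence of horizons for which the miss ratio tends to its lower limit and the finitely many other averages in use converge. Denote by $\lambda_j$ the average number of downloads of content $j$ per slot. Each download keeps the AoI below $d$ for at most $d$ slots. Hence $j$ is stored with AoI below $d$ in at most a fraction $d\lambda_j$ of the slots.

\subsection{An Example with Three Contents}
\begin{theorem}\label{th:three}
For every integer $L\ge1$, there is an instance with $3L$ unit-size contents, $S=2L$, $N=1$, and AoI limits equal to one, such that $V^*=1$ and $\Vs(S,L)\le5/6$.
\end{theorem}
\begin{proof}
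Take $L$ unrelated triples of contents, each indexed by $\mathbb Z_3$. All contents are equally popular, and $f\equiv1$. Within a triple, content $i-1$ is accepted in place of $i$ with probability one if its AoI is zero. All other acceptance probabilities are zero.

In slot $t$, download content $t \bmod 3$ of every triple and keep it for two slots. From the second slot on, the requests for $t$ and $t-1$ are served directly, and those for $t+1$ by recommendation. Thus $V^*=1$.

Consider a static schedule and one triple. Let $k$ be the number of its contents in the placement, $r$ their total download rate, and $M$ the sum of its three miss ratios. We claim that
\begin{equation}\label{eq:triple}
M\ge 5/2-k/2-r.
\end{equation}
If $k=0$, then $M=3$. If $k=1$, let the placed content be $0$. Requests for $2$ always miss, and those for $1$ miss with ratio at least $1-r$. If $k=2$, let the placed contents be $0$ and $1$. Requests for $2$ miss with ratio at least $1-\lambda_1$, and those for $0$ with ratio at least $\max\{0,1-2\lambda_0\}\ge1/2-\lambda_0$. If $k=3$, note that one download serves at most three pairs of a requested content and a slot. Hence $M\ge\max\{0,3-3r\}\ge1-r$.

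Summing~\eqref{eq:triple} over the triples gives at least $5L/2-L-L=L/2$. There are $3L$ contents, so the miss ratio is at least $1/6$.
\end{proof}

The gap carries over to the full objective of COPRA. As the numbers of requests grow, the limiting ratio of static to dynamic total cost is at least $1+(c_s/c_b-1)/6$. For $c_s=2c_b$, this is an excess of more than $16\%$.

\subsection{Ring Instances}
Fix positive integers $L$, $K$, and $n>K$, and let $S=KL$. At each position $u\in\mathbb Z_n$ there is a \emph{batch} of $L$ unit-size \emph{ring contents}.

A \emph{type} assigns a tolerance in $\{0,\dots,K\}$ to each ring content. Unspecified tolerances are zero. The type is \emph{satisfied} in a slot if some ring content is stored with AoI strictly below its tolerance. One may think of the tolerance as a degree of similarity, so that a weaker substitute has to be fresher.

A content at position $u$ with tolerance $d$ \emph{covers} positions $u,\dots,u+d-1$. A \emph{ring distribution} is a probability distribution on types, each of which covers all $n$ positions. For a schedule, denote by $\mu$ the lower limit of the time-averaged probability that a random type is not satisfied.

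\begin{lemma}\label{le:ring}
Suppose that every static $(S',L')$-schedule has $\mu\ge\mu_0$ for some ring distribution. For every integer $R>S'$, there is a unit-size instance with capacities $S$ and $L$, $N=1$, $f\equiv1$, and AoI limits $K-1$, such that
\[
V^*=1,\qquad \Vs(S',L')\le1-(1-S'/R)\mu_0.
\]
\end{lemma}
\begin{proof}
The ring contents receive no requests. For each type, add $R$ equally popular contents whose total share of the requests is the probability of the type. For such a content $i$ and a ring content $j$, set $p_{ija}=1$ if $a$ is below the tolerance of $j$. All other acceptance probabilities are zero.

Download batch $t\bmod n$ in slot $t$, and keep it for $K$ slots. This is an $(S,L)$-schedule. In slot $t\ge K$, a content that covers position $t$ is stored with AoI below its tolerance. Every type is therefore satisfied, and $V^*=1$.

A placement holds at most $S'$ of the $R$ contents of any type. Requests for the others miss whenever the type is not satisfied.
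\end{proof}

As $R$ is arbitrary, a lower bound on $\mu$ is also a lower bound on $\Lambda_1(S'/S,L'/L)$.

\subsection{Backhaul Needed for No Loss}
In the first construction, omitting any ring content forces harmonic refresh rates on the batches that precede it.

\begin{theorem}\label{th:harm}
Let $L\ge1$ and $1\le g\le K$ be integers, and let $Z=1+H_K-H_g$. There is a ring distribution for which every static $(S',L')$-schedule with $S'\le(K+g)L$ and $L'\le ZL$ has
\[
\mu\ge\Big(1-\frac{S'}{(K+g)L}\Big)\Big(1-\frac{L'}{ZL}\Big).
\]
\end{theorem}
\begin{proof}
Let $n=K+g$. Draw a position $v$, and one content from each batch, uniformly and independently. The drawn content at $v$ gets tolerance $K$. Independently, choose one of the following alternatives.
\begin{itemize}
\item With probability $1/Z$, the drawn contents at $v-1,\dots,v-g$ get tolerance one.
\item For $d=g+1,\dots,K$, with probability $1/(dZ)$, the drawn content at $v-d$ gets tolerance $d$.
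\end{itemize}
The probabilities sum to one. In every case positions $v-g,\dots,v+K-1$ are covered, and these form the whole ring.

The drawn content at $v$ is outside the placement with probability at least $1-S'/(nL)$. Condition on $v$ and on this event. Denote by $\ell_u$ the total download rate of batch $u$. A uniform content of this batch has AoI below $d$ in an expected fraction at most $d\ell_u/L$ of the slots. Hence the type is satisfied in an expected fraction at most
\[
\frac1Z\sum_{d=1}^{g}\frac{\ell_{v-d}}L+\sum_{d=g+1}^{K}\frac1{dZ}\cdot\frac{d\ell_{v-d}}L\le\frac{L'}{ZL}.
\]
The inequality holds because positions $v-1,\dots,v-K$ are distinct.
\end{proof}

\subsection{Trade-off between Storage, Backhaul, and Loss}
For $S'=S$ and $L'=\beta L$, Theorem~\ref{th:harm} gives a loss of order $e^{-\beta}/\beta$. To obtain the correct order, we use a ring of which the placement must omit about half. The placement then has a boundary at every scale, and the contents near this boundary must be refreshed often.

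\begin{theorem}\label{th:exp}
For every $\beta\ge1$ there is a $K$ with the following property. For every integer $L\ge1$, there is a ring distribution with at most three positive tolerances per type such that, for all $\epsilon\ge0$, every static $((1+\epsilon)S,\beta L)$-schedule has
\[
\epsilon+9\mu\ge e^{-\beta}/8.
\]
\end{theorem}
\begin{proof}
Let $m=\lceil e^{\beta+2}\rceil$, and note that $m\le8e^\beta$. Let $K$ be a common multiple of $1,\dots,m$, and let $n=2K$. Number the contents within each batch. Write $j+d$ for the content that has the same number as $j$ and lies $d$ positions ahead.

For a ring content $j$ and $1\le k\le m$, type $(j,k)$ gives tolerance $K/k$ to $j$, and tolerance $K$ to $j+K/k$ and to $j+K$. This covers the ring. Draw $j$ uniformly from the $2S$ ring contents, and independently draw $k$ with probability proportional to $w_k$, where
\[
w_1=m+4\sqrt m,\qquad w_k=4\sqrt{m/k}\quad(k\ge2).
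\]
Denote by $\mu_k$ the miss ratio conditional on $k$. Since $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, the weights sum to at most $9m$, and
\begin{equation}\label{eq:weights}
\sum_kw_k\mu_k\le9m\mu.
\end{equation}

First, consider the $S$ pairs $\{j,j+K\}$. Suppose that $\nin$ of them lie entirely in the placement $\mathcal F$ and $\nout$ entirely outside. Then $\mathcal F$ has $S+\nin-\nout$ ring contents. A pair outside $\mathcal F$ gives two values of $j$ for which type $(j,1)$ is never satisfied, so $\nout\le\mu_1S$. Hence
\begin{equation}\label{eq:nin}
\nin\le(\epsilon+\mu_1)S.
\end{equation}

Second, let $U_k$ be the set of $j$ such that neither $j+K/k$ nor $j+K$ is in $\mathcal F$. The map $j\mapsto j+K/k$ divides the ring contents into $S/k$ cycles of length $2k$, and each pair lies within one cycle. Consider a cycle with no pair entirely in $\mathcal F$. If it is disjoint from $\mathcal F$, all its members are in $U_k$. Otherwise, it has members both inside and outside $\mathcal F$, so it has a member $j\in\mathcal F$ with $j+K/k\notin\mathcal F$. Then also $j+K\notin\mathcal F$, and $j\in U_k$. Therefore
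\begin{equation}\label{eq:U}
|U_k|\ge S/k-\nin.
\end{equation}

Third, we count downloads. Let $\eta_k=\frac12\sqrt{k/m}$ and $\theta_k=k(1-\eta_k)$, with $\theta_0=0$. Denote by $n_k$ the number of ring contents with $K\lambda_j\ge\theta_k$. For $j\in U_k$, only $j$ can satisfy type $(j,k)$. If also $K\lambda_j<\theta_k$, this type has miss ratio at least $1-K\lambda_j/k>\eta_k$. There are at most $2S\mu_k/\eta_k$ such contents. By~\eqref{eq:nin} and~\eqref{eq:U},
\[
\frac{n_k}S\ge\frac1k-\epsilon-\mu_1-4\sqrt{\frac mk}\,\mu_k.
\]
From $k^{3/2}-(k-1)^{3/2}\le\frac32\sqrt k$ we get
\[
0<1-\tfrac34\sqrt{k/m}\le\theta_k-\theta_{k-1}\le1.
\]
Since $\sum_jK\lambda_j\le\beta S$, it follows that
\begin{align*}
\beta&\ge\sum_{k=1}^m(\theta_k-\theta_{k-1})\frac{n_k}S\\
&\ge\sum_{k=1}^m\frac{1-\frac34\sqrt{k/m}}k-m\epsilon-\sum_{k=1}^mw_k\mu_k\\
&\ge H_m-\tfrac32-m(\epsilon+9\mu),
\end{align*}
where the last step uses~\eqref{eq:weights}. Finally, $H_m\ge\ln m+\frac12\ge\beta+\frac52$. Thus $\epsilon+9\mu\ge1/m\ge e^{-\beta}/8$.
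\end{proof}

The proofs so far use only the average download rate. They remain valid if the static schedule may exceed its backhaul capacity in individual slots.

\subsection{Less than Twice the Backhaul}
The next bound uses the capacity of each slot. A schedule with few misses has to imitate the rotation in Lemma~\ref{le:ring}. A static schedule cannot follow the rotation around the whole ring, so at times it must stop or jump. It then has to prepare its next state while serving the present requests, which takes almost twice the backhaul.

\begin{theorem}\label{th:two}
For every $1\le\beta<2$ there is a $K$ with the following property. For every $\sigma\ge1$ and integer $L\ge1$, there is a ring distribution for which every static $(\sigma S,\beta L)$-schedule has
\[
\mu\ge\frac1{3\sigma}\Big(\frac{2-\beta}{16}\Big)^8.
\]
\end{theorem}
\begin{proof}
Let $\delta=(2-\beta)/8$, $K=\lceil1/\delta\rceil$, and $n=\lceil2\sigma K\rceil$. Then $8\le K\le2/\delta$.

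Draw one content uniformly from each batch, and mark each position with probability $1/K$, all independently. At a marked position, the drawn content gets tolerance $K$. At an unmarked position, it gets tolerance zero if one of the $K-1$ preceding positions is marked, and tolerance one otherwise. Every position is covered.

Fix a slot $t$. Denote by $a_u$ the fraction of batch $u$ downloaded in slot $t$, and by $b_u$ the fraction downloaded at least once in slots $t-K+1,\dots,t$. Then $\sum_ua_u\le\beta$ and $\sum_ub_u\le\beta K$. As $2(1-\delta)>\beta$, at most one position has $a_u\ge1-\delta$. If there is one, denote it by $\phi(t)$. Call the slot \emph{good} if $\phi(t)$ exists and $b_u\ge1-\delta$ for all $u$ in
\[
B(t)=\{\phi(t)-1,\dots,\phi(t)-K+1\}.
\]

We first show that, in a slot that is not good, the type is unsatisfied with probability at least $(\delta/2)^6$. Call a marked position \emph{silent} if its drawn content was not downloaded in slots $t-K+1,\dots,t$. Call an unmarked position silent if its drawn content was not downloaded in slot $t$. A silent position cannot satisfy the type. Positions are silent independently, with probabilities $1-y_u$, where
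\[
y_u=\Big(1-\frac1K\Big)a_u+\frac{b_u}K,\qquad\sum_uy_u\le2\beta\le4\Big(1-\frac\delta2\Big).
\]
If $a_u<1-\delta$, then $y_u\le1-\delta/2$. The concavity of $\ln(1-y)$ then gives $1-y_u\ge(\delta/2)^{y_u/(1-\delta/2)}$. Hence any set of positions that excludes $\phi(t)$ is entirely silent with probability at least $(\delta/2)^4$. This settles the case in which $\phi(t)$ does not exist.

Otherwise, some $u\in B(t)$ has $b_u<1-\delta$. Consider the event that $\phi(t)$ is unmarked, $u$ is marked and silent, and all other positions are silent. The drawn content at $\phi(t)$ then has tolerance zero, so the type is unsatisfied. The probability of this event is at least
\[
\Big(1-\frac1K\Big)\cdot\frac\delta K\cdot\Big(\frac\delta2\Big)^4\ge\Big(\frac\delta2\Big)^6.
\]

We next show that no $nK$ consecutive slots are all good. Suppose that slots $t-K+1,\dots,t$ are good. If $\phi(t')\notin B(t)$ for all these slots $t'$, then they contain at least $K(1-\delta)L$ downloads outside $B(t)$. They also contain at least $(K-1)(1-\delta)L$ downloads inside $B(t)$. This is impossible, since
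\[
(2K-1)(1-\delta)>(2-3\delta)K>\beta K.
\]
As $\phi(t)\notin B(t)$, there is a slot $t'\in[t-K+1,t-1]$ with $\phi(t')\in B(t)$.

In a run of $nK$ good slots, we can take this step $n$ times, starting from the last slot. Each step moves $\phi$ backward by at least one position, and all positions that it passes or reaches are in the current set $B(t)$. These sets therefore cover the ring. So at least a fraction $1-\delta$ of every batch is in the placement, which contradicts $(1-\delta)nL>\sigma S$.

It follows that $\mu\ge(\delta/2)^6/(nK)$. Since $nK\le3\sigma K^2\le3\sigma(2/\delta)^2$, the proof is complete.
\end{proof}

We remark that Theorems~\ref{th:harm}--\ref{th:two} also apply to placements that are revised occasionally. Suppose that the downloads in each epoch of $T_0$ slots belong to one placement and respect the backhaul capacity. Repeating one epoch forever, without deletions, gives a static schedule. Outside the first $K-1$ slots of the epoch, it satisfies every type that the original schedule does. Hence the bounds on $\mu$ decrease by at most $(K-1)/T_0$.

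\subsection{Caching without Recommendation}
In the bounds above, $L$ can grow while the AoI limits stay fixed. Without recommendation, the relative overhead of static placement vanishes in this regime, by a standard linear programming argument.

\begin{theorem}\label{th:norec}
Suppose that all sizes are one and all acceptance probabilities are zero. With $A=\max_iA_i$, we have $\Vs(S+2,L+A+2)\ge V^*$.
\end{theorem}
\begin{proof}
Here $V(X)=\sum_{(j,a)\in X}v_j(a)$, where each $v_j$ is nonnegative and nonincreasing. Consider the first $T$ slots of any $(S,L)$-schedule. Each download starts a stay of $k\le A+1$ slots, ended by refreshing, deletion, obsolescence, or the horizon. Let $z_{jk}$ be the fraction of the slots that $j$ spends in stays of length $k$. Then $z\ge0$,
\[
\sum_kz_{jk}\le1\ \ (j\in\mathcal I),\quad\sum_{j,k}z_{jk}\le S,\quad\sum_{j,k}\frac{z_{jk}}k\le L,
\]
and the average saving is $\sum_{j,k}z_{jk}k^{-1}\sum_{a<k}v_j(a)$. The maximum of this linear program is thus at least $V^*$.

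After adding slack variables, an optimal basic solution has at most $|\mathcal I|+2$ positive variables. Each content accounts for at least one, and a content with a fractional variable for at least two. Hence at most two contents are fractional. Download them in every slot.

Refresh the $n_k$ contents with $z_{jk}=1$ with period $k$, spread evenly over the slots. They need storage at most $S$ and backhaul $\sum_k\lceil n_k/k\rceil\le L+A$. The resulting value is at least that of the linear program.
\end{proof}

\section{Algorithm Design}
We now convert a dynamic schedule into a static one. The conversion replays a short window of the schedule, and meanwhile restores the first state of the window in time for the next replay. Sizes are arbitrary in this section. Let $\kappa=1$ for unit sizes and $\kappa=2$ otherwise, and let $J=\lceil\kappa S/L\rceil$. Note that
\begin{equation}\label{eq:J}
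(J-1)L<\kappa S.
\end{equation}

\subsection{Windows and Groups}
A \emph{window} of length $P$ consists of consecutive states $Y_0,\dots,Y_{P-1}$ of an $(S,L)$-schedule. Denote by $D_u$, $1\le u<P$, the set of contents downloaded in the slot of $Y_u$.

For every $P$, some window has average saving at least $V^*$. Indeed, $V$ takes finitely many values, so a best window exists. Cutting any schedule into windows shows that its value is at most the average saving of this one.

\begin{lemma}\label{le:groups}
The contents of $Y_0$ can be divided into groups $O_0,\dots,O_{J-1}$, possibly empty and each of size at most $L$, with the following property. Suppose that a schedule without deletions holds each $O_b$ with AoI at most $b$ in slot $t$, and downloads $D_u$ in slot $t+u$ for $1\le u<P$. Then its state in slot $t+r$ dominates $Y_r$ for $0\le r<P$.
\end{lemma}
\begin{proof}
We form the groups so that every content of $O_b$ has AoI at least $b$ in $Y_0$. The contents with any given AoI were downloaded together, so they form a class of size at most $L$.

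For unit sizes, sort the contents by AoI and take them $L$ at a time. This works because at most $bL$ contents have AoI below $b$. For arbitrary sizes, take whole classes in order of AoI, and open a new group when the next class does not fit. The index of a group is then at most the AoI of any of its classes. Two consecutive groups have total size above $L$. So the number $J'$ of groups satisfies $\lfloor J'/2\rfloor L<S$, which gives $J'\le J$.

Now let $(j,a)\in Y_r$. If $a<r$, then $j\in D_{r-a}$, and $j$ is downloaded in slot $t+r-a$. Otherwise $(j,a-r)\in Y_0$, so $j\in O_b$ for some $b\le a-r$. In both cases, the AoI of $j$ in slot $t+r$ is at most $a$.
\end{proof}

\subsection{Harmonic Plans}
Consider $m$ sets of contents, called pages, each of size at most $L$. A \emph{harmonic plan} is a periodic sequence of rounds in which every content of page $k$ is sent at least once in any $k$ consecutive rounds. Its \emph{width} is the largest volume sent in a round. The two constructions below follow~\cite{juhn} and~\cite{paris}, respectively.

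\begin{lemma}\label{le:plan}
For unit sizes, any $m$ pages have a harmonic plan of width at most $\sum_{k=1}^m\lceil L/k\rceil$. For arbitrary sizes and every integer $C\ge1$, there is an integer $m\ge e^{C-3}/2$ such that any $m$ pages have a harmonic plan of width at most $CL$.
\end{lemma}
\begin{proof}
For unit sizes, split page $k$ into $k$ nearly equal parts and send them in turn.

For arbitrary sizes, use $C$ channels, each sending one page per round, and assign the pages in increasing order. If the first page of a channel is $x$, divide its rounds into $q=\lfloor\sqrt x\rfloor$ subchannels by their residues modulo $q$. A subchannel whose first page is $y$ sends $\lfloor y/q\rfloor$ consecutive pages in turn. Their period is $q\lfloor y/q\rfloor\le y$, as required.

Let $x'$ be the first page of the next channel. The first subchannel takes $\lfloor x/q\rfloor\ge q$ pages, so each later one takes at least $\lfloor x/q\rfloor+1$. Hence $x'\ge x+q\lfloor x/q\rfloor+q-1\ge2x$. Moreover, $y+\lfloor y/q\rfloor-q\ge(y-q)(1+1/q)$. For $q\ge2$, this gives
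\[
x'\ge(x-q)(1+1/q)^q\ge x(1-1/q)(1+1/q)^q\ge xe^{1-2/q}.
\]
Here we used $\ln(1-1/q)\ge-3/(2q)$ and $q\ln(1+1/q)\ge1-1/(2q)$.

Denote by $x_c$ the first unassigned page after $c$ channels. The values $x_0,\dots,x_4$ are $1,2,4,9,21$. Since $x_c\ge2^c$, we have $\lfloor\sqrt{x_c}\rfloor\ge2^{\lfloor c/2\rfloor}$. Thus, for $C\ge4$,
\[
\ln x_C\ge\ln21+(C-4)-\sum_{c\ge4}2^{1-\lfloor c/2\rfloor}>C-3,
\]
as the sum equals two. The bound $\ln x_C>C-3$ also holds for $1\le C\le3$. Take $m=x_C-1\ge x_C/2$.
\end{proof}

\subsection{The Replay Algorithm}
The conversion is given in Algorithm~\ref{alg:replay}. It interleaves $P$ harmonic plans, one for each residue of the slot index modulo $P$. The window may come from any schedule, for example from the algorithm of~\cite{copra}. We make no claim that a best window can be found efficiently.

\begin{algorithm}[ht]
\caption{Replay}\label{alg:replay}
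\textbf{Input}: integer $m\ge1$, a window of length $P=\lceil J/m\rceil$\\
\textbf{Output}: a static schedule without deletions
\begin{algorithmic}[1]
\STATE Form $O_0,\dots,O_{J-1}$ by Lemma~\ref{le:groups}, and let $O_b=\emptyset$ for $b\ge J$
\STATE $\mathcal F\leftarrow\bigcup_bO_b\cup\bigcup_uD_u$
\FOR{$r=0,\dots,P-1$}
\STATE Form a harmonic plan whose page $k$ is $O_{(k-1)P+r}$, for $k=1,\dots,m$
\STATE Perform its round $q$ in slot $qP-r$, for all $q\ge1$\label{ln:old}
\ENDFOR
\FOR{$u=1,\dots,P-1$}
\STATE Download $D_u$ in slot $qP+u$, for all $q\ge1$\label{ln:new}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:replay}
Suppose that the harmonic plans have width at most $w$. Algorithm~\ref{alg:replay} gives an eventually periodic static schedule whose value is at least the average saving of the window. It uses storage at most $S+(P-1)L<(1+\kappa/m)S$ and backhaul at most $L+w$. If $m=J$, it uses storage at most $S$ and backhaul at most $w$.
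\end{theorem}
\begin{proof}
Since $mP\ge J$, every group is a page of one of the plans. Let $q\ge m$ and $b=(k-1)P+r$. Each content of $O_b$ is sent in one of rounds $q-k+1,\dots,q$ of plan $r$. Its AoI in slot $qP$ is therefore at most $(k-1)P+r=b$. By Lemma~\ref{le:groups}, the states in slots $qP,\dots,qP+P-1$ dominate those of the window. Lemma~\ref{le:basic} gives the bound on the value.

The groups have total size at most $S$, and each $D_u$ has size at most $L$. Also $P-1\le(J-1)/m$, so~\eqref{eq:J} gives the bound on storage. Each slot carries one round of one plan and at most one set $D_u$. If $m=J$, then $P=1$ and there are no sets $D_u$.
\end{proof}

In particular, $m=1$ allows $w=L$, and hence
\begin{equation}\label{eq:double}
\Vs((1+\kappa)S,2L)\ge V^*.
\end{equation}

\subsection{Attaining the Original Capacities}
The extra storage, the extra backhaul, or both can be exchanged for a loss in value.

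\begin{theorem}\label{th:exchange}
Every instance satisfies the following bounds.
\begin{enumerate}
\item $\Vs(S,L+w)\ge(1-4/m)V^*$, whenever any $m$ pages have a harmonic plan of width at most $w$.
\item $\Vs(\sigma S,L)\ge\big(1-\frac2{\sigma+1}\big)V^*$ for all $\sigma\ge1$.
\item $\Vs(S,L)\ge V^*/2$ for unit sizes, and $\Vs(S,L)\ge V^*/4$ for arbitrary sizes.
\end{enumerate}
\end{theorem}
\begin{proof}
We use a best window of the required length in each part.

For the first part, run Algorithm~\ref{alg:replay}, and let $F$ be the size of $\mathcal F$. There is nothing to prove if $F\le S$. Otherwise $P\ge2$. Then $F-S$ and $L$ are both at most $(P-1)L<2S/m$, and every content of $\mathcal F$ has size at most $L$.

Arrange these contents as consecutive arcs on a circle of length $F$. Discard all contents that meet a uniformly placed arc of length $F-S$. The remaining contents fit in storage $S$, and content $j$ is discarded with probability at most $(F-S+s_j)/F\le4/m$. Apply the third part of Lemma~\ref{le:basic} to the slots of one period. The expected value is at least $(1-4/m)V^*$, so some outcome attains this bound.

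For the second part, let $P=\lfloor(\sigma-1)S/L\rfloor+1$. Download the sets
\[
O_{J-1},\dots,O_1,O_0,D_1,\dots,D_{P-1}
\]
cyclically, one per slot. The storage is at most $S+(P-1)L\le\sigma S$. By Lemma~\ref{le:groups}, the last $P$ states of each cycle dominate the window. The loss is at most $(J-1)/(P+J-1)$. By~\eqref{eq:J} and $P>(\sigma-1)S/L$, this is at most $2/(\sigma+1)$.

For the third part, run Algorithm~\ref{alg:replay} with $m=1$. The downloads of Line~\ref{ln:old} alone form a static $(S,L)$-schedule. For unit sizes, so do those of Line~\ref{ln:new}, by~\eqref{eq:J}. For arbitrary sizes, the sets $D_u$ have size at most $S$ each, and their sizes sum to less than $2S$. Starting from single sets, merge two collections whenever their sizes sum to at most $S$. At most three collections remain, since four would have total size above $2S$. Each collection gives a static $(S,L)$-schedule.

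We have thus divided the downloads among two or at most four eventually periodic schedules. Each copy held by the full schedule is held, with the same AoI, by the part that downloaded it last. By the second part of Lemma~\ref{le:basic}, the values of the parts sum to at least $V^*$.
\end{proof}

\section{Performance Results}
We now combine the lower and upper bounds on worst-case performance.

\begin{theorem}\label{th:main}
For time-invariant instances satisfying (A1) and (A2), the following statements hold.
\begin{enumerate}
\item For every $\beta\ge1$,
\[
\frac{e^{-\beta}}{72}\le\Lambda_1(1,\beta)\le\Lambda(1,\beta)\le8e^{5-\beta}.
\]
\item Let $\beta\ge2$. If $0\le\epsilon<e^{1-\beta}$, then $\Lambda_1(1+\epsilon,\beta)>0$. If $\epsilon\ge\min\{2,4e^{5-\beta}\}$, then $\Lambda(1+\epsilon,\beta)=0$. Also, $\Lambda_1(2,2)=0$.
\item For $1\le\beta<2$ and $\sigma\ge1$,
\[
\frac1{3\sigma}\Big(\frac{2-\beta}{16}\Big)^8\le\Lambda_1(\sigma,\beta)\le\Lambda(\sigma,\beta)\le\frac2{\sigma+1}.
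\]
\item Fix positive integers $K$ and $L$, with $L$ divisible by $1,\dots,K$. The least $L'$ such that $\Vs(S,L')\ge V^*$ for all unit-size instances with capacities $S=KL$ and $L$ is $H_KL$.
\item $1/6\le\Lambda_1(1,1)\le1/2$, and $\Lambda(1,1)\le3/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the upper bounds. For $\beta\ge2$, apply Lemma~\ref{le:plan} with $C=\lfloor\beta\rfloor-1$. Then $L+w\le\beta L$ and $m\ge e^{\beta-5}/2$. Theorem~\ref{th:exchange} gives the upper bound in~1), which is trivial for $\beta<2$. Theorem~\ref{th:replay} and~\eqref{eq:double} give the claims of no loss in~2). The upper bounds in~3) and~5) are in Theorem~\ref{th:exchange}. For~4), use Theorem~\ref{th:replay} with $m=J=K$ and $w=H_KL$.

For the lower bounds, we convert ring distributions into instances by Lemma~\ref{le:ring}. Theorem~\ref{th:exp} with $\epsilon=0$ gives~1), and Theorem~\ref{th:two} gives~3). For~2), apply Theorem~\ref{th:harm} with $g=\lfloor\epsilon K\rfloor+1\le K$. Then $(1+\epsilon)S<(K+g)L$. As $K$ grows, $Z$ tends to $1+\ln(1/\epsilon)>\beta$, or to infinity if $\epsilon=0$. Both factors in Theorem~\ref{th:harm} are therefore positive for large $K$. The same theorem with $g=1$, and hence $Z=H_K$, gives~4). Theorem~\ref{th:three} gives~5).
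\end{proof}

For unit sizes, the backhaul needed for no loss is determined more closely than the constants above suggest. Let the storage be $(1+1/m)S$ for an integer $m\ge2$, and let $L$ be divisible by $1,\dots,m$. By Theorems~\ref{th:harm} and~\ref{th:replay}, the worst-case backhaul factor lies between $1+\ln m$ and $1+H_m$. These differ by less than one. Table~\ref{tab:factor} lists some cases, with the entries equal to two coming from Theorem~\ref{th:two} and~\eqref{eq:double}.

\begin{table}[ht]
\centering
\caption{Worst-case backhaul factor for no loss, with unit sizes and the stated divisibility of $L$. The first row has $S=KL$. In the others, $S/L$ is unrestricted.}\label{tab:factor}
\begin{tabular}{lcc}
\toprule
Static storage & Necessary & Sufficient\\
\midrule
$S$ & $H_K$ & $H_K$\\
$1.1S$ & $3.30$ & $3.93$\\
$1.25S$ & $2.38$ & $3.09$\\
$1.5S$ & $2$ & $2.5$\\
$\sigma S$, any fixed $\sigma\ge2$ & $2$ & $2$\\
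\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We have studied whether the slot-by-slot selection of contents in COPRA can be replaced by one placement when the data are time-invariant and (A1) and (A2) hold. It cannot. With the same storage, matching the dynamic saving can take a backhaul factor that grows logarithmically in $S/L$. With a backhaul factor below two, no storage factor is always enough.

The advantage of dynamic scheduling is also limited. Twice the backhaul and three times the storage always remove it, and at equal storage it decays as $e^{-\beta}$. These guarantees concern the service cost, and the static schedule still pays for its additional updates.

Two constants remain undetermined for unit sizes. One is the loss at equal resources, between $1/6$ and $1/2$. The other is the additive term in the backhaul factor for storage strictly between $S$ and $2S$.

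\end{document}
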